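\documentclass{article}
\usepackage{amsmath,amssymb,a4}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{examp}[defi]{Example}
\newenvironment{prf}{\noindent\textbf{Proof:}\;}{\hfill$\square$\par\medskip}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\ol}{\overline}
\newcommand{\sse}{\subseteq}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\usat}{usat}
\DeclareMathOperator{\lit}{lit}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rows}{rows}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\PM}{PM}
\DeclareMathOperator{\PHP}{PHP}

\begin{document}
\title{On the indecomposability of XOR\\ and all-different constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
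\maketitle

\begin{abstract}
Gwynne and Kullmann \cite{GK} proved that systems of XOR-constraints have no arc-consistent CNF-representations of polynomial size, and proposed to overcome this by oracles, that is, by propagators stronger than unit-clause propagation. We study how strong these have to be. In general many weak propagators, linked by auxiliary variables, can achieve much more than any one of them. We show that this is not so for XOR-constraints, assuming only that the propagators are sound and monotone.

There is an explicit XOR-system $S_n$ of polynomial size with the following property. Consider a representation of $S_n$ with polynomially many variables and propagators, in which propagation, possibly with learned clauses of bounded length, refutes all inconsistent partial assignments to the original variables. Then, for large $n$, \emph{a single call of one of the propagators} decides consistency for every XOR-system in at most $n/2$ variables, after a non-uniform preprocessing by monotone DNFs of bounded width. Thus one propagator must be hard for $\oplus\mathrm{L}$. The underlying theorem concerns circuits with arbitrary monotone real-valued gates of unbounded fan-in. It holds modulo every prime, and for up to $n^w$ gates, $4\le w\le n$, with preprocessing of width $2w$.

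We prove a similar theorem for the all-different constraint, the second barrier named in \cite{GK}. Here the single propagator is called several times, non-adaptively. In both cases lower bounds for single propagators transfer to arbitrary combinations of them.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A CNF-representation $F$ of a boolean function $f$ may use auxiliary variables, and its satisfying assignments project onto those of $f$. For SAT solving one wants at least that every partial assignment inconsistent with $f$ is refuted by unit-clause propagation on $F$. By \cite{GK} this is impossible in polynomial size if $f$ is a general system of linear equations over $\ZZ_2$, and by \cite{BKNW} it is impossible for the all-different constraint.

The final section of \cite{GK} therefore proposes to relativise the theory. Parts of $F$ are handed to \emph{oracles}, which recognise some unsatisfiable instantiations, and propagation combines their answers. One oracle that works for XOR-constraints is of course Gaussian elimination. Is there an essentially different solution? Could counting, graph algorithms, convex relaxations, or propagators not yet invented achieve together what none of them achieves alone?

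\begin{examp}\label{exp:synergy}
For other constraints such cooperation is the whole point. A single clause is a trivial propagator, while propagation over many clauses solves the P-complete Horn satisfiability problem. And a linear system over $\ZZ_6$ is unsatisfiable iff it is so modulo $2$ or modulo $3$. Thus two Gaussian propagators handle it, although by \cite{PR} neither can efficiently simulate the other.
\end{examp}

\subsection{One propagator does all the work}

For a system $T$ of linear equations over $\ZZ_p$, let $\usat_T$ be the monotone boolean function which maps a subsystem $\xi\sse T$ to $1$ iff $\xi$ is unsatisfiable. Let $T_{p,n}$ consist of all equations $a-b-c+d=\beta$, where $\beta\in\ZZ_p$ and $a,b,c,d$ are distinct among $n^{10}$ variables. Our main result, Theorem \ref{thm:lin}, says in the boolean case:
\begin{quote}
Let $p$ be prime, $n$ sufficiently large, and $4\le w\le n$. Suppose a circuit with at most $n^w$ \emph{arbitrary} monotone gates computes $\usat_{T_{p,n}}$. Then it has one gate which computes $\usat_T$ for \emph{every} system $T$ of at most $n$ equations, when suitable monotone DNFs of width $2w$ are substituted for its arguments.
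\end{quote}
The conclusion is exact and holds in the worst case. So for XOR-constraints, at the price of a polynomially smaller instance and a local preprocessing, iterating and combining propagators gains nothing (Corollary \ref{cor:xor}). Theorem \ref{thm:pm} is the counterpart for bipartite perfect matching, and thus for all-different, with a conjunction of $n^{O(w)}$ copies of the one gate.

The proof starts like a lower bound by the approximation method. We try to explain the value of each gate by few equations of a random unsatisfiable system. This must fail at some first gate. Usually one now exploits the nature of that gate to reach a contradiction. As we know nothing about the gate, we show instead that \emph{any} failure already amounts to solving linear systems. The gate separates a well-spread family of Tseitin systems from a dense set of assignments. The dense set shatters many sets of variables. Into a random shattered set we can write all assignments for $T$, while the spread family still contains an image of every refutation of a subsystem of $T$.

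\subsection{Literature review}

The link between decompositions and monotone circuits is due to Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW}. In \cite{GK} it is combined with the lower bound of \cite{BGW}; the oracles go back to \cite{Ku}. For ordinary monotone circuits, bounds $2^{n^{\Omega(1)}}$ are now known for linear systems \cite{GGKS,GKRS} and for matching \cite{CGRSS}, the latter improving \cite{Ra}.

Stronger gates have been treated kind by kind. Real gates of fan-in two are covered by \cite{GGKS}, and oracle gates of small fan-in are studied in \cite{CHOPRS}. Linear-programming gates were introduced in \cite{OP}. Pitassi and Robere \cite{PR} prove strong bounds for a single monotone span program. The closest work is by Sheshadri \cite{Sh}. It gives bounds $2^{n^{\Omega(1)}}$ for circuits of linear programs and span programs computing half-clique, and for circuits of linear programs computing a function with a small span program over $\ZZ_2$. Those proofs analyse each kind of gate. We know of no earlier result which restricts neither the kind nor the fan-in of the gates. In spirit our results resemble the gap theorem of \cite{AAR}, where hardness under one kind of reduction implies hardness under a much weaker kind.

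The tools have the following origins. Lemma \ref{lem:isolate} is a form of Razborov's approximation method, in the style of the lifting theorems \cite{GGKS,LMMPZ}, with the density argument of \cite{GLMWZ}; related thresholds for real values occur in \cite{GGKS,Sh}. The use of Janson's inequality follows \cite{Ro}, and the connection between span programs and parity arguments on graphs is in \cite{GKRS}. Second moments over spread families are combined with hypercontractivity also in \cite{Sh}. Our contribution is the step from the isolated gate to a worst-case reduction, in Sections \ref{sec:lin} and \ref{sec:pm}.

\subsection{Overview on results}

Section \ref{sec:prelim} collects notation and tools. Section \ref{sec:decomp} defines decompositions, shows that they include the relativised hierarchies of \cite{GK}, and translates them into circuits. Section \ref{sec:isolate} isolates one gate. The main results are Theorem \ref{thm:lin} for linear systems and Theorem \ref{thm:pm} for matching. Section \ref{sec:conseq} returns to SAT representations. There we show, for example, that propagators computed by small constant-depth circuits, even with negations and parity gates, cannot together handle XOR-constraints. Open problems are in Section \ref{sec:open}.

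\section{Preliminaries}\label{sec:prelim}

For a clause-set $F$ we write $n(F)$ for its number of variables, $\lit(F)$ for the set of literals over these variables, and $\vp*F$ for the result of applying the partial assignment $\vp$. We identify $\vp$ with the set of literals it makes true. A set of literals is \emph{clashing} if it contains a complementary pair, $\ol C$ is the set of complements of the literals in $C$, and $\bot$ is the empty clause. Subsets are identified with their characteristic vectors, maps with their graphs, and $[m]:=\set{1,\dots,m}$.

Write a system $T$ over $\ZZ_p$ as $Mu=0$, where one coordinate $u_{j_0}$ is fixed to $1$. By linear algebra, $\xi\sse T$ is unsatisfiable iff it supports a \textbf{certificate}, that is, a vector $a$ such that $\sum_i a_iM_{i,j}$ is $1$ for $j=j_0$ and $0$ otherwise. So, up to identification of inputs, the functions $\usat_T$ are exactly those computed by monotone span programs \cite{KW} of size $|T|$ over $\ZZ_p$. Keeping only a column basis of the coefficient matrix, we may assume that $T$ has at most $|T|$ variables.

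By $\PM_n$ we denote the function which is $1$ on a bipartite graph $H\sse[n]\times[n]$ iff $H$ has a perfect matching. The all-different constraint $\PHP^n_n$ has variables $p_{i,j}$, and its solutions are the permutation matrices.

The \emph{density} of a subset of a finite product space is its uniform measure. A non-empty $X\sse[m]^I$ is \textbf{spread} if, for uniform $x\in X$ and every partial map $\sigma$ from $I$ to $[m]$,
\[
\Pr[\sigma\sse x]\le m^{-3|\sigma|/4}.
\]
We use two standard inequalities.
\begin{description}
\item[Janson's inequality] \cite[Section 2.2]{JLR}. Let $X$ be a non-empty family of non-empty subsets of a finite set, and let $R$ contain each element independently. Put $\mu:=\sum_{x\in X}\Pr[x\sse R]$ and $\ol\Delta:=\sum\Pr[x\cup x'\sse R]$, summing over all ordered intersecting pairs, including $x=x'$. Then $R$ contains no member of $X$ with probability at most $\exp(-\mu^2/(2\ol\Delta))$.
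\item[Hypercontractivity] \cite[Chapter 10]{OD}. If $G:\ZZ_b^N\to\mathbb R$ is a sum of functions of at most $j$ coordinates each, then $\|G\|_d\le(db)^{j/2}\|G\|_2$ for $d\ge2$, under the uniform measure.
\end{description}

A set $Y\sse\ZZ_p^V$ \textbf{shatters} $W\sse V$ if every element of $\ZZ_p^W$ extends to an element of $Y$. For $p=2$ the following is Pajor's form \cite{Pa} of the Sauer--Shelah lemma.

\begin{lem}\label{lem:shatter}
Let $W$ contain each element of $V$ independently with probability $1/p$. The probability that $Y\sse\ZZ_p^V$ shatters $W$ is at least the density of $Y$.
\end{lem}
\begin{prf}
We use induction on $|V|$, the case $V=\emptyset$ being trivial. Fix $v\in V$, and let $Y_\cup$ and $Y_\cap$ be the union and the intersection of the $p$ slices of $Y$ along $v$, with densities $\mu_\cup$ and $\mu_\cap$. If $Y_\cup$ shatters $W'$, then so does $Y$. If $Y_\cap$ shatters $W'$, then $Y$ shatters $W'\cup\set v$. So the probability is at least $(1-1/p)\mu_\cup+\mu_\cap/p$. This is at least the density of $Y$, since a point of $Y_\cup\setminus Y_\cap$ lies in at most $p-1$ slices.
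\end{prf}

\section{Decompositions into arbitrary propagators}\label{sec:decomp}

\subsection{Propagators and levels}

\begin{defi}\label{def:decomp}
A \textbf{propagator} for a clause-set $F$ is a monotone boolean function $P$ on the subsets of $\lit(F)$, which is $1$ on all clashing sets and $0$ on all satisfying total assignments of $F$. If $P(L)=1$, then $P$ \textbf{rejects} $L$. A \textbf{decomposition} of $f$ is a CNF-representation $F$ of $f$ together with propagators $P_1,\dots,P_r$ for $F$, where $n(F),r\ge1$. Its \textbf{size} is $Z:=2n(F)+r+1$.
\end{defi}

The size counts neither the clauses of $F$ nor the cost of evaluating the propagators. A propagator infers a literal by rejecting its complement. More generally we let it infer short clauses. For convenience, in this section derived clauses may be clashing.

\begin{defi}\label{def:level}
Consider a decomposition, $k\ge0$, and a set $\vp$ of literals. Let $\Delta_0:=\emptyset$, and, with $C$ ranging over the sets of at most $k$ literals,
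\begin{align*}
L_t(C)&:=\vp\cup\ol C\cup\set{\ell\in\lit(F): D\sse C\cup\set\ell\text{ for some }D\in\Delta_t},\\
\Delta_{t+1}&:=\set{C:\text{some }P_i\text{ rejects }L_t(C)}.
\end{align*}
These sets increase with $t$. The members of $\bigcup_t\Delta_t$ are \textbf{derived}, and $\vp$ is \textbf{refuted at level $k$} if $\bot$ is derived. The decomposition \textbf{has level $k$} if every partial assignment to the variables of $f$ which is inconsistent with $f$ is refuted at level $k$.
\end{defi}

Level $1$ is the usual propagation to a fixed point. Nothing is required of assignments to auxiliary variables, so this is the weaker, ``relative'' condition of \cite{GK}.

An oracle in the sense of \cite{GK,Ku} is a class $\mathcal U$ of unsatisfiable clause-sets, stable under partial assignments. Applied to a part $F'\sse F$, it gives the propagator which rejects $L$ iff $L$ is clashing or $L*F'\in\mathcal U$. The oracle ``contains $\bot$'' yields ordinary unit-clause propagation. Relativised hardness and w-hardness rest on the following two procedures.
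\begin{itemize}
\item The reduction $\mathrm r_0$ refutes $\vp$ if a propagator rejects $\vp$. The reduction $\mathrm r_k$ repeatedly adds to $\vp$ a literal $\ell$ such that $\mathrm r_{k-1}$ refutes $\vp\cup\set{\ol\ell}$, and succeeds if $\mathrm r_{k-1}$ refutes the result.
\item In $k$-resolution the axioms are the clauses $E$ such that $\vp\cup\ol E$ is rejected, and in each step one parent has length at most $k$.
\end{itemize}

\begin{lem}\label{lem:hardness}
If $\mathrm r_k$ refutes $\vp$, then $\vp$ is refuted at level $k$. If $k$-resolution refutes $\vp$, then $\vp$ is refuted at level $2k$.
\end{lem}
\begin{prf}
Let $L(C):=\bigcup_tL_t(C)$, which is monotone in $C$. For the first part we show by induction on $j$: if $|C|+j\le k$ and $\mathrm r_j$ refutes some $\psi\sse L(C)$, then $C$ is derived. This is clear for $j=0$. If $\mathrm r_j$ adds $\ell$, then $C\cup\set\ell$ is derived by induction, and so $\ell\in L(C)$. Thus the final assignment is still contained in $L(C)$, and the induction hypothesis applies to it.

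For the second part, note two rules, valid for sets of at most $2k$ literals because clashing sets are rejected. A superset of a derived set is derived. And if $C\cup\set e$ is derived and $\ol e\in L(C)$, then $C$ is derived. We show by induction for each clause $E$ of the refutation: if $|C|\le k$ and $\ol E\sse L(C)$, then $C$ is derived. This is clear for axioms. Let $E$ be the resolvent of $E_1\ni\ol\ell$ and $E_2\ni\ell$, with $|E_2|\le k$. By induction $E_2$ is derived, and hence so is $C\cup E_2$. By the second rule $C\cup\set\ell$ is derived. Thus $\ol{E_1}\sse L(C)$, and $C$ is derived by induction. Finally take $E=C=\bot$.
\end{prf}

\subsection{Decompositions versus circuits}

\begin{defi}\label{def:circuit}
A \textbf{general monotone circuit} is a sequence of nodes, first the inputs and then the gates. Each node $v$ has a finite set $R_v\sse\mathbb R$ of values, which is $\set{0,1}$ for the inputs and for the output gate. A gate $h$ has any number of earlier nodes $v_1,\dots,v_s$ as arguments, and applies to them an arbitrary nondecreasing map $\op_h:R_{v_1}\times\dots\times R_{v_s}\to R_h$.

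A real function $D$ on the subsets of a finite set is \textbf{$w$-local} if it has the form $D(\xi)=\max\set{d(J):J\sse\xi,\ |J|\le w}$.
\end{defi}

The boolean $w$-local functions are the monotone DNFs of width $w$, including the constants. They are closed under disjunction.

\begin{lem}\label{lem:circuit}
A decomposition of $f$ with size $Z$ and level $k$ yields a general monotone circuit with at most $Z^{2k+2}$ gates, all boolean, which accepts exactly the sets of literals inconsistent with $f$. Each gate applies one propagator to disjunctions of earlier nodes and constants.
\end{lem}
\begin{prf}
There are $K\le Z^k$ sets $C$, so $\Delta_K=\Delta_{K+1}$. For $0\le t\le K$ take gates computing $P_i(L_t(C))$. They have the stated form, and their number is $(K+1)Kr\le Z^{2k+2}$. The output is $P_1(L_K(\bot))$, which is $1$ iff $\bot$ is derived. Inconsistent sets are accepted by assumption. If $\vp$ is consistent with $f$, extend it to a satisfying total assignment $\psi$ of $F$. By induction on $t$, for every $C$ false under $\psi$ we have $L_t(C)\sse\psi$, and so $C\notin\Delta_{t+1}$. Hence $\bot$ is not derived.
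\end{prf}

\section{Isolating one gate}\label{sec:isolate}

Fix $m\ge2^{20}$, $w\ge1$, and a set $E$ with $|E|\le m^2$. A \textbf{kernel} is a partial map from $E$ to $[m]$ defined on at most $w$ points.

We test a circuit on a set $X_0\sse[m]^E$ and on a finite probability space $(Y_0,\nu)$. Each $x\in X_0$ and each $y\in Y_0$ stands for an input of the circuit, and $v(x)$, $v(y)$ are the resulting values of the node $v$. For every kernel $\kappa$ a set $Y_\kappa\sse Y_0$ is given; one should think of the tests $y$ which are locally compatible with $\kappa$.

\begin{defi}\label{def:tests}
A node $v$ is \textbf{explained at $x$ on $Y\sse Y_0$} if there is a kernel $\kappa\sse x$ with $v(y)\ge v(x)$ for all $y\in Y\cap Y_\kappa$. The above data form a \textbf{test system} if
\begin{enumerate}
\item $X_0$ has density at least $1/2$, and $\nu(Y_\kappa)\ge m^{-w/4}$ for every $\kappa$;
\item the output is $1$ on $X_0$ and $0$ on every $Y_\kappa$;
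\item every input node is explained at every $x\in X_0$ on $Y_0$.
\end{enumerate}
\end{defi}

\begin{lem}\label{lem:isolate}
Consider a general monotone circuit with at most $m^{w/5}$ gates, and a test system for it. There are a gate $h$, a number $\tau$, a kernel $\kappa$, a set $X\sse X_0$ of extensions of $\kappa$, and a set $Y\sse Y_\kappa$, such that:
\begin{enumerate}
\item $X$, viewed as a subset of $[m]^{E\setminus\dom\kappa}$, is spread and has density at least $m^{-w/4}$;
\item $\nu(Y)\ge m^{-4w}$;
\item $h(x)>\tau\ge h(y)$ for all $x\in X$ and $y\in Y$;
\item every argument of $h$ is explained at every $x\in X$ on $Y$.
\end{enumerate}
\end{lem}
\begin{prf}
Let $\delta:=m^{-4w}$. We go through the gates in order and delete tests from $Y_0$. Let $Y^v$ be the set of tests still present when the gate $v$ is reached. For every kernel $\kappa$, let $\tau(v,\kappa)$ be the least $\tau$ with
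\[
\nu(\set{y\in Y^v\cap Y_\kappa:v(y)\le\tau})\ge\delta.
\]
Then, for every $\kappa$, delete the $y\in Y^v\cap Y_\kappa$ with $v(y)<\tau(v,\kappa)$. Each pair $(v,\kappa)$ deletes measure less than $\delta$. So the total deleted measure never exceeds
\[
m^{w/5}(m^3+1)^w\delta\le\tfrac12m^{-w/4}.
\]
Hence always $\nu(Y^v\cap Y_\kappa)\ge\delta$, and all thresholds exist.

For $x\in X_0$, let $h_x$ be the first gate $v$ with $v(x)>\tau(v,\kappa)$ for all kernels $\kappa\sse x$. The output is such a gate, since its thresholds are $0$. There is a gate $h$ such that $X_1:=\set{x:h_x=h}$ has density at least $\frac12m^{-w/5}\ge m^{-w/4}$.

For a partial map $\sigma$ of any size, let $\mu(\sigma)$ be the fraction of its extensions in $[m]^E$ which lie in $X_1$. Choose $\kappa$ maximising $\mu(\kappa)m^{-|\kappa|/4}$, and let $X:=\set{x\in X_1:\kappa\sse x}$. Comparison with the empty map gives $|\kappa|\le w$ and $\mu(\kappa)\ge m^{-w/4}$. Comparison with the extensions of $\kappa$ shows that $X$ is spread.

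Put $\tau:=\tau(h,\kappa)$ and $Y:=\set{y\in Y^h\cap Y_\kappa:h(y)\le\tau}$. Parts 2 and 3 hold by construction. Part 4 holds for input nodes by assumption. If $v$ is a gate before $h$ and $x\in X$, then $v(x)\le\tau(v,\kappa')$ for some kernel $\kappa'\sse x$. Every $y\in Y\cap Y_{\kappa'}$ survived the deletion at $v$, and so $v(y)\ge\tau(v,\kappa')\ge v(x)$.
\end{prf}

\section{One gate solves all small linear systems}\label{sec:lin}

\subsection{A universal Tseitin system}

Let $E$ consist of the $32n^2$ variables $s_{i,j},t_{i,j}$ for $0\le i,j<4n$, with indices taken cyclically. For an assignment $z\in\ZZ_p^E$ let
\[
\partial z(i,j):=s_{i,j}-s_{i,j-1}-t_{i,j}+t_{i-1,j}.
\]
The \textbf{torus system} has the equations $\partial z(i,j)=\chi(i,j)$, where $\chi$ is $1$ at $(0,0)$ and $0$ elsewhere. Equation $(i,j)$ lies in row $i$ and column $j$. We call $\chi-\partial z$ the \textbf{defect} of $z$. Each variable occurs in two equations, with opposite signs. So the defects always sum to $1$, and by changing a variable we can move any amount of defect between its two equations.

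For $I\sse E$ let $\rows(I)$ be the set of rows in which some variable of $I$ occurs; thus $|\rows(I)|\le2|I|$. An assignment $\rho\in\ZZ_p^I$ is \textbf{admissible} if it has an extension without defect in $\rows(I)$. If $|I|\le n$, then an admissible $\rho$ exists, since all defect can be moved to another row.

\begin{lem}\label{lem:torus}
Let $\rho\in\ZZ_p^I$ be admissible, $|I|\le n$, and let $T$ have at most $n$ equations. The equations of $T$ can be identified with distinct rows, and there are $z^0\in\ZZ_p^E$ and $\ZZ_p$-valued functions $\alpha_e,\beta_e$, such that for every certificate $a$ and every assignment $u$ for $T$, the assignment
\[
z(a,u)_e:=z^0_e+\alpha_e(a)\,\beta_e(u)\qquad(e\in E)
\]
extends $\rho$, and has a defect in row $i$ only if $i$ is an equation of $T$ with $a_i\ne0$ which is violated by $u$.
\end{lem}
\begin{prf}
Call a row \emph{free} if it is not in $\rows(I)$, and a column $j$ \emph{free} if no $t_{i,j}$ is in $I$. There are at least $2n$ free rows and $3n$ free columns. So we can write $T$ as $Mu=0$, $u_{j_0}=1$, where $j_0$ is a free column, and the $4n\times4n$ matrix $M$ has non-zero entries only where both row and column are free. Certificates are padded with zeros.

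Extend $\rho$ so that all defects lie in free rows. The equations of the free rows and of column $j_0$ are connected through variables outside $I$. So there is an extension $z^0$ of $\rho$ with defect $1$ at $(0,j_0)$ and no other defect. Define $z'$ by
\[
s_{i,j}:=a_i\cdot\sum_{j'=0}^{j}M_{i,j'}u_{j'},\qquad
t_{i,j}:=\Big(\sum_{i'=0}^{i}a_{i'}M_{i',j}\Big)\cdot u_j.
\]
Each entry has the form $\alpha_e(a)\beta_e(u)$, and $z'$ vanishes on $I$. Writing $[\cdot]$ for the truth value, we have
\begin{align*}
s_{i,j}-s_{i,j-1}&=a_iM_{i,j}u_j-[j=0]\,a_i(Mu)_i,\\
t_{i,j}-t_{i-1,j}&=a_iM_{i,j}u_j-[i=0,\ j=j_0],
\end{align*}
where the second line uses that $a$ is a certificate. So the defect of $z^0+z'$ at $(i,j)$ is $[j=0]\,a_i(Mu)_i$.
\end{prf}

\subsection{The reduction to one gate}

\begin{thm}\label{thm:lin}
Let $p$ be prime, let $n$ be sufficiently large depending on $p$, and let $4\le w\le n$. Consider a general monotone circuit with at most $n^w$ gates computing $\usat_{T_{p,n}}$. There are a gate $h$, with arguments $v_1,\dots,v_s$, and a number $\tau$ with the following property. For every system $T$ of at most $n$ equations over $\ZZ_p$ there are $2w$-local functions $D_{v_1},\dots,D_{v_s}$, where $D_v$ takes values in $R_v$, such that for all $\xi\sse T$
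\[
\xi\text{ is unsatisfiable}\iff\op_h(D_{v_1}(\xi),\dots,D_{v_s}(\xi))>\tau.
\]
\end{thm}
\begin{prf}
\emph{The tests.} Let $m:=n^5$. Name $|E|m\le n^{10}$ of the variables of $T_{p,n}$ by the pairs in $V:=E\times[m]$.
\begin{itemize}
\item A test $x\in X_0:=[m]^E$ stands for the torus system with each variable $e$ renamed to $(e,x_e)$. This is an unsatisfiable subsystem of $T_{p,n}$.
\item A test $y\in Y_0:=\ZZ_p^V$, with $\nu$ uniform, stands for the set of all equations satisfied by $y$, the unnamed variables being $0$.
\end{itemize}
For a partial map $\sigma$ let $y[\sigma]$ be the assignment $e\mapsto y_{e,\sigma(e)}$ on $\dom\sigma$. Let $Y_\kappa$ be the set of $y$ such that $y[\kappa]$ is admissible. Then $\nu(Y_\kappa)\ge p^{-w}\ge m^{-w/4}$. An input which is $1$ at $x$ is explained by the restriction of $x$ to the four variables of its equation, and the other inputs by the empty kernel. So this is a test system.

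Take $h,\tau,\kappa,X,Y$ from Lemma \ref{lem:isolate}, and let $I:=\dom\kappa$. Shrink $Y$ so that $y[\kappa]$ is one fixed admissible $\rho$. We can keep $\nu(Y)\ge p^{-w}m^{-4w}\ge m^{-5n}$. None of this depends on $T$. Now consider $T$, and apply Lemma \ref{lem:torus} to $\rho$ and $T$.

\emph{The embedding.} Choose $W\sse V$ as in Lemma \ref{lem:shatter}, and independently choose uniform labels $\lambda_{e,l}\in\ZZ_p$ for $(e,l)\in V$. For a certificate $a$ let
\[
W_a:=\set{(e,l)\in W:\lambda_{e,l}=\alpha_e(a)}.
\]
This set contains each element of $V$ independently with probability $p^{-2}$. Apply Janson's inequality to $W_a$ and the sets $x\setminus\kappa$, $x\in X$. Since $X$ is spread,
\[
\frac{\ol\Delta}{\mu^2}\le\sum_{\emptyset\ne J\sse E\setminus I}(p^2m^{-3/4})^{|J|}\le(1+p^2m^{-3/4})^{32n^2}-1\le64p^2n^{-7/4}.
\]
There are at most $p^n$ certificates. So the probability that some $W_a$ contains none of the sets $x\setminus\kappa$ is at most
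\[
p^n\exp\big(-n^{7/4}/(128p^2)\big)<m^{-5n}.
\]
On the other hand $Y$ shatters $W$ with probability at least $m^{-5n}$. Hence we can fix $W$ and $\lambda$ such that both of the following hold.
\begin{itemize}
\item For every certificate $a$ there is $x^a\in X$ with $x^a\setminus\kappa\sse W_a$.
\item For every assignment $u$ for $T$ there is $y^u\in Y$ with $y^u_{e,l}=z^0_e+\lambda_{e,l}\beta_e(u)$ for all $(e,l)\in W$.
\end{itemize}
For all $a$ and $u$ we obtain
\begin{equation}\label{eq:embed}
y^u[x^a]=z(a,u).
\end{equation}
Outside $I$ this follows from the two properties, and on $I$ both sides equal $\rho$.

\emph{The local functions.} For an argument $v$ of $h$ define
\[
D_v(\xi):=\max_{J\sse\xi,\ |J|\le2w}\ \min\set{v(y^u):u\text{ satisfies }J},
\]
where an empty minimum is $\max R_v$.

If some $u$ satisfies $\xi$, then $D_v(\xi)\le v(y^u)$ for all $v$. So $\op_h$ yields at most $h(y^u)\le\tau$.

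If $\xi$ is unsatisfiable, take a certificate $a$ supported on $\xi$. Let $\kappa'\sse x^a$ be a kernel explaining $v$ at $x^a$ on $Y$, and let
\[
J:=\set{i\in\rows(\dom\kappa'):a_i\ne0}.
\]
Then $J\sse\xi$ and $|J|\le2w$. If $u$ satisfies $J$, then $z(a,u)$ has no defect in $\rows(\dom\kappa')$. By \eqref{eq:embed} this gives $y^u\in Y_{\kappa'}$, and thus $v(y^u)\ge v(x^a)$. Hence $D_v(\xi)\ge v(x^a)$ for all $v$, and $\op_h$ yields at least $h(x^a)>\tau$.
\end{prf}

\section{One gate, in parallel copies, solves perfect matching}\label{sec:pm}

For matching, the coordinates of a positive test compete for the same holes. So we cannot label their choices independently, and need a replacement for Janson's inequality. Throughout this section $n$ is sufficiently large,
\[
b:=2n,\qquad m:=4n^{44},\qquad q:=m/b,
\]
and we identify $[m]$ with $[q]\times\ZZ_b$. The sets $\set g\times\ZZ_b$ are the \emph{blocks}.

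\subsection{Spread families under shared random shifts}

\begin{lem}\label{lem:mix}
Let $X\sse[m]^I$ be spread and of density at least $m^{-n}$. Write its members as $(g,a)\in[q]^I\times\ZZ_b^I$. Choose $s\in\ZZ_b^q$ and $c\in\ZZ_b^I$ uniformly and independently. With probability at least $1-2^{-n^2}$ there is $(g,a)\in X$ with $a_i+s_{g_i}=c_i$ for all $i\in I$.
\end{lem}
\begin{prf}
Let $K:=2m^n$ and $d:=n^2$, so that $K\le2^d$. Discard those $g$ whose fibre in $X$ has density less than $1/K$ in $\ZZ_b^I$. This removes at most half of $X$. Let $(g,a)$ be uniform on the rest. The law of $g$ is at most $K$ times the uniform law. By spreadness, the law of any $j$ coordinates of $g$ is at most $2m^{j/4}$ times the uniform law.

For $\gamma\in\ZZ_b^I$ let $|\gamma|$ be the size of its support, and let $g_*\gamma\in\ZZ_b^q$ have $l$-th entry $\sum_{i:g_i=l}\gamma_i$. With $\omega:=e^{2\pi\mathrm i/b}$ and $\phi_g(\gamma):=\EE[\omega^{\gamma\cdot a}\mid g]$, Fourier expansion gives
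\[
G(s,c):=b^{|I|}\Pr[\forall i:a_i+s_{g_i}=c_i]=\sum_\gamma\omega^{-\gamma\cdot c}\,\EE_g\big[\phi_g(\gamma)\,\omega^{(g_*\gamma)\cdot s}\big].
\]
We have to show that $G$ is rarely $0$. Let $G_j$ be the part of the sum with $|\gamma|=j$, and $G_{>d}$ the part with $|\gamma|>d$. These functions are real, and $G_0=1$. By Parseval and Cauchy--Schwarz, the part $G_\Gamma$ belonging to a set $\Gamma$ of vectors $\gamma$ satisfies
\begin{equation}\label{eq:cs}
\|G_\Gamma\|_2^2\le\max_{\gamma\in\Gamma,\ v}\Pr[g_*\gamma=v]\ \cdot\ \EE_g\sum_{\gamma\in\Gamma}|\phi_g(\gamma)|^2.
\end{equation}

\emph{The first factor.} Suppose for the moment that $g$ is uniform on $[q]^I$, and let $1\le|\gamma|=j\le d$. We may assume $|v|\le j$. Scan $\supp\gamma$, and call $i$ \emph{old} if $g_i\in\supp v$ or $g_i$ has occurred earlier in the scan. Given the past, this has probability at most $2d/q$. If $g_*\gamma=v$, then every value outside $\supp v$ which occurs must occur again, so at least $j/2$ indices are old. Hence
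\[
\Pr[g_*\gamma=v]\le2^j(2d/q)^{j/2}=(4n^{-41})^{j/2}.
\]
For $|\gamma|>d$ the bound for $j=d$ applies, by conditioning on all but $d$ coordinates of the support. For the actual law of $g$ these two bounds are multiplied by $2m^{j/4}$ and by $K$, respectively.

\emph{The second factor.} Let $\psi$ be the indicator function of the fibre of $g$, divided by its density. Then $\sum_\gamma|\phi_g(\gamma)|^2=\|\psi\|_2^2\le K$. For the part $\psi_j$ of $\psi$ of degree exactly $j$, H\"older's inequality and hypercontractivity give
\[
\|\psi_j\|_2^2=\langle\psi,\psi_j\rangle\le K^{1/d}\|\psi_j\|_d\le2(db)^{j/2}\|\psi_j\|_2.
\]
Thus $\sum_{|\gamma|=j}|\phi_g(\gamma)|^2\le4(db)^j$.

\emph{Conclusion.} Each character in $G_j$ depends on at most $2j$ coordinates of $(s,c)$. For $1\le j\le d$, hypercontractivity and \eqref{eq:cs} therefore give
\[
\|G_j\|_d^2\le(db)^{2j}\cdot2m^{j/4}(4n^{-41})^{j/2}\cdot4(db)^j\le8\,(23n^{-1/2})^j\le64^{-j}.
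\]
So $\|G_1+\dots+G_d\|_d\le1/7$, and this sum has absolute value at least $1/2$ with probability at most $(2/7)^d$. By \eqref{eq:cs}, we have $|G_{>d}|\ge1/2$ with probability at most $4K^2(4n^{-41})^{d/2}$. These two probabilities sum to at most $2^{-d}$, and outside the two events $G>0$.
\end{prf}

\subsection{The reduction to copies of one gate}

\begin{thm}\label{thm:pm}
Let $n$ be sufficiently large and $1\le w\le n$. Consider a general monotone circuit with at most $n^w$ gates computing $\PM_{n^{90}}$. There are a gate $h$, with arguments $v_1,\dots,v_s$, a number $\tau$, a set $\Theta$ with $|\Theta|\le n^{200w}$, and $w$-local functions $D_{\theta,v}$ with values in $R_v$, such that for all $H\sse[n]\times[n]$
\[
\PM_n(H)=1\iff\forall\,\theta\in\Theta:\ \op_h(D_{\theta,v_1}(H),\dots,D_{\theta,v_s}(H))>\tau.
\]
\end{thm}
\begin{prf}
\emph{The tests.} Take a set $E$ of $m^2$ pigeons, and $m$ groups of $C:=m+m/(4n)$ holes each. In all test graphs, $Cm-m^2$ further left vertices are joined to all these holes, and the remaining $n^{90}-Cm$ vertices on each side carry a fixed perfect matching. Joining a pigeon to a group means joining it to all holes of the group.
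\begin{itemize}
\item A test $x\in[m]^E$ joins each pigeon $i$ to the group $x_i$. Let $X_0$ consist of those $x$ which use each group at most $C$ times. Their graphs have perfect matchings. By Chernoff's bound $X_0$ has density at least $1-m\exp(-m/(48n^2))\ge1/2$.
\item A test $y=(A,B)$ consists of a uniform $A\sse E$ and an independent $B\sse[m]$, which meets the blocks in independent uniform subsets of size $n-1$. It joins pigeon $i$ to group $l$ unless $i\in A$ and $l\notin B$.
\end{itemize}
Let $Y_\kappa$ be the set of $y$ with $|A|>C|B|$ which join each $i\in\dom\kappa$ to $\kappa(i)$. These graphs violate Hall's condition. We have $C|B|\le\frac12m^2(1-\frac3{4n})$, and $A$ avoids $\dom\kappa$ with probability at least $2^{-w}$. So by Hoeffding's bound
\[
\nu(Y_\kappa)\ge2^{-w}-\exp(-m^2/(4n^2))\ge m^{-w/4}.
\]
Each input is explained by a kernel with at most one point. So this is a test system. Take $h,\tau,\kappa,X,Y$ from Lemma \ref{lem:isolate}, and let $\delta:=m^{-4w}$.

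\emph{The embeddings.} For $J\sse[n]\times[n]$ let $J^+$ be obtained by adding $n$ disjoint edges on new vertices. We identify each side of $J^+$ with $\ZZ_b$. A \emph{pair} is $(A',B')$ with $A',B'\sse\ZZ_b$, $|A'|=n$ and $|B'|=n-1$. It \emph{obstructs} $J$ if in $J^+$ all neighbours of $A'$ lie in $B'$. If $H$ has no perfect matching, then some pair obstructs $H$. Indeed, by Hall's theorem some $j\ge1$ left vertices have all their neighbours in a set of $j-1$ right vertices, and we add the ends of $n-j$ new edges.

Let $\theta=(\lambda,\eta)$ be random, where $\lambda:E\to\ZZ_b$ is uniform, and $\eta:[m]\to\ZZ_b$ is an independent uniform bijection on each block. For every pair, the test
\[
y_\theta(A',B'):=(\lambda^{-1}(A'),\eta^{-1}(B'))
\]
has law $\nu$. Call $\theta$ \emph{good} if for every permutation $\pi$ of $\ZZ_b$ there is $x\in X$ with
\begin{equation}\label{eq:good}
\eta(x_i)=\pi(\lambda(i))\quad\text{for all }i\in E\setminus\dom\kappa.
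\end{equation}
We can generate $\eta$ as $\eta(g,a)=\sigma_g(a)+s_g$, with uniform permutations $\sigma_g$ and uniform shifts $s_g$. Fix the $\sigma_g$, and apply Lemma \ref{lem:mix} to $X$ relabelled by them, with $c_i=\pi(\lambda(i))$. It shows that $\theta$ fails to be good with probability at most $b!\,2^{-n^2}\le\delta/2$.

So for each pair, with probability at least $\delta/2$, $\theta$ is good and $y_\theta(A',B')\in Y$. There are at most $16^n$ pairs. Draw $8n/\delta\le n^{200w}$ independent $\theta$, and let $\Theta$ consist of the good ones. Since $16^ne^{-4n}<1$, we can fix $\Theta$ so that every pair has some $\theta\in\Theta$ with $y_\theta(A',B')\in Y$.

\emph{The local functions.} Let $Y_\theta(J)$ be the set of those $y_\theta(A',B')$ which lie in $Y$ and for which $(A',B')$ obstructs $J$. Define
\[
D_{\theta,v}(H):=\max_{J\sse H,\ |J|\le w}\ \min\set{v(y):y\in Y_\theta(J)},
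\]
where an empty minimum is $\max R_v$.

If $H$ has no perfect matching, then there are $\theta\in\Theta$ and $y\in Y_\theta(H)$. Then $D_{\theta,v}(H)\le v(y)$ for all $v$, and $\op_h$ yields at most $h(y)\le\tau$.

Otherwise let $\pi$ be a perfect matching of $H^+$. Consider any $\theta\in\Theta$, and take $x$ as in \eqref{eq:good}. Let $\kappa'\sse x$ explain $v$ at $x$ on $Y$. The edges $(\lambda(i),\eta(x_i))$ for $i\in\dom\kappa'\setminus\dom\kappa$ belong to $\pi$, so they lie in $J^+$ for some $J\sse H$ with $|J|\le w$. Every $y\in Y_\theta(J)$ therefore joins these $i$ to $x_i$. It also lies in $Y_\kappa$, hence in $Y_{\kappa'}$, and so $v(y)\ge v(x)$. Thus $D_{\theta,v}(H)\ge v(x)$ for all $v$, and $\op_h$ yields at least $h(x)>\tau$.
\end{prf}

\section{Consequences for SAT representations}\label{sec:conseq}

\subsection{Small decompositions contain a universal propagator}

We use the doping of \cite{GK}. The XOR-system $S_n$ has variables $y_i$ for $i\in[n^{10}]$, and for each $4$-subset $Q$ of $[n^{10}]$ a variable $z_Q$ and the equation $z_Q=\bigoplus_{i\in Q}y_i$. The literals over the $z_Q$ correspond to the equations of $T_{2,n}$. A set of them is inconsistent with $S_n$ iff the corresponding subsystem is unsatisfiable.

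\begin{corol}\label{cor:xor}
Let $n$ be sufficiently large and $4\le w\le n$. Every decomposition of $S_n$ with size $Z$ and level $k$, where $Z^{2k+2}\le n^w$, contains a propagator $P$ with the following property. For every system $T$ of at most $n$ equations over $\ZZ_2$ there are monotone DNFs $D_\ell$ of width $2w$ such that
\[
\usat_T(\xi)=P(\set{\ell:D_\ell(\xi)=1})\quad\text{for all }\xi\sse T.
\]
In particular, for every XOR-system $S$ in at most $n/2$ variables, one such call of $P$ decides whether a partial assignment is inconsistent with $S$.
\end{corol}
\begin{prf}
In the circuit of Lemma \ref{lem:circuit} set the inputs for the literals over the $y_i$ to $0$, and apply Theorem \ref{thm:lin}. The gate obtained is boolean and non-constant, so the threshold can be omitted. Its disjunctions are absorbed into the DNFs. For the last statement, an unsatisfiable $S$ is trivial. Otherwise parametrise the solutions of $S$ affinely, so that each of its at most $n$ literals becomes an equation in the parameters.
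\end{prf}

\begin{corol}\label{cor:php}
Let $n$ be sufficiently large, $N:=n^{90}$ and $1\le w\le n$. Every decomposition of $\PHP^N_N$ with size $Z$ and level $k$, where $Z^{2k+2}\le n^w$, contains a propagator $P$ with the following property. A partial assignment $\vp$ is inconsistent with $\PHP^n_n$ iff $P$ rejects one of $n^{O(w)}$ sets $L_\theta(\vp)$. Here membership of each literal in $L_\theta(\vp)$ is computed from $\vp$ by a monotone formula of depth $3$ and size $n^{O(w)}$.
\end{corol}
\begin{prf}
In the circuit of Lemma \ref{lem:circuit} set the inputs for positive literals to $0$, and replace every node value $v$ by $1-v$. This gives a general monotone circuit for $\PM_N$. Apply Theorem \ref{thm:pm} and dualise back. Then $H$ has no perfect matching iff $P$ rejects one of $|\Theta|$ sets, each given by disjunctions of monotone CNFs of width $w$ in the missing edges of $H$. Finally let the edge $(i,j)$ be missing iff $\vp$ contains $\ol{p_{i,j}}$ or some $p_{i,j'}$ with $j'\ne j$.
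\end{prf}

By Lemma \ref{lem:hardness} both corollaries apply to relativised hardness and w-hardness, for every oracle. For polynomial size and constant level, $w$ is constant.

\begin{corol}\label{cor:hard}
Consider decompositions of the systems $S_n$ with polynomial size and constant level. One can choose one propagator from each, such that every language in $\oplus\mathrm L/\mathrm{poly}$ reduces to this sequence of propagators by a non-uniform many-one reduction of polynomial size and depth $2$.
\end{corol}
\begin{prf}
By \cite{KW} such a language has span programs of polynomial size over $\ZZ_2$. So at each length it is some $\usat_T$ with literals and constants substituted for the inputs. Apply Corollary \ref{cor:xor}.
\end{prf}

For example, unless $\oplus\mathrm L\sse\mathrm{NL}/\mathrm{poly}$, no such decompositions use only propagators computed by nondeterministic branching programs of polynomial size. This does not follow from the cost of propagation itself, which is P-complete already for clauses.

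\subsection{Transferring lower bounds}

To exclude a mixture of propagators it now suffices to exclude each kind separately, for a single call, and the hard instance may differ from kind to kind. We illustrate this with three kinds.
\begin{description}
\item[(A)] Propagators computed by circuits of fixed depth with AND, OR, NOT and $\mathrm{MOD}_r$ gates of unbounded fan-in, for a fixed prime $r$. This includes clause-sets.
\item[(B)] Propagators computed by monotone span programs over one of finitely many fixed fields of characteristic other than $2$. This is Gaussian elimination over these fields.
\item[(C)] Propagators given by a rational system of linear inequalities, with the boolean variables relaxed to $[0,1]$, which reject $L$ iff adding $\ell\ge1$ for all $\ell\in L$ makes the system infeasible.
\end{description}
The \emph{cost} of such a propagator is the size of the circuit, the size of the span program, or the binary length of the system. We use the following known bounds.
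\begin{itemize}
\item For a prime $r'\ne r$, circuits as in (A) need size $2^{N^{\Omega(1)}}$ for $\mathrm{MOD}_{r'}$ on $N$ bits \cite{Sm}.
\item For each field as in (B), some functions on $N$ bits have monotone span programs of polynomial size over $\ZZ_2$, but need size $2^{N^{\Omega(1)}}$ over that field \cite{PR}.
\item Some functions $f_N$ with monotone span programs of polynomial size over $\ZZ_2$ need cost $2^{N^{\Omega(1)}}$ in circuits built from binary AND and OR and from feasibility tests of rational linear programs, whose right-hand sides are nondecreasing affine functions of the arguments. Here cost counts gates, wires and the binary length of the data \cite[Theorem 1.4(b)]{Sh}.
\end{itemize}

\begin{corol}\label{cor:mix}
There is $\ve>0$, depending on the depth, the prime and the fields, such that for large $n$ the system $S_n$ has no decomposition with level at most $n^\ve$ and size at most $2^{n^\ve}$ in which every propagator is of kind (A), (B) or (C) and has cost at most $2^{n^\ve}$.
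\end{corol}
\begin{prf}
Otherwise Corollary \ref{cor:xor} applies with $w=O(n^{2\ve})$, and the DNFs have total size at most $2^{n^{3\ve}}$. For small $\ve$ each kind of $P$ contradicts the corresponding bound above.

For (A), take variables $u_{i,c}$ for $0\le i\le N$ and $c\in\ZZ_{r'}$. Always select the equations $u_{0,0}=0$ and $u_{N,0}=1$, and if the $i$-th input bit is $\beta$, select $u_{i-1,c}=u_{i,c+\beta}$ for all $c$. The selection is unsatisfiable iff the bits sum to $0$ modulo $r'$. With $N=\Theta(n)$ we get a small constant-depth circuit for $\mathrm{MOD}_{r'}$.

For (B), substituting monotone formulas into a monotone span program multiplies its size by at most the largest formula size.

For (C), the dual of $f_N$ also has monotone span programs of polynomial size over $\ZZ_2$ \cite{Ga}. So for $N=n^{\Omega(1)}$ it is computed by $P$ from DNFs. Dualising, $f_N$ is computed by one feasibility test, with inequalities $-\ell\le D'_\ell-1$ for small monotone CNFs $D'_\ell$.
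\end{prf}

\section{Conclusion and open problems}\label{sec:open}

For the two barriers of \cite{GK}, we have shown what an oracle must be able to do. If a decomposition of polynomial size and constant level exists, then one of its propagators solves the same problem alone, on polynomially smaller instances and after a simple monotone preprocessing. For XOR-constraints one call suffices. We have not optimised the exponents. The following questions remain.
\begin{enumerate}
\item Does one call suffice in Theorem \ref{thm:pm}? The shattering argument does not apply directly, since no pigeon can be left unused.
\item Our reductions are obtained by probabilistic arguments. Can they be computed efficiently from the decomposition?
\item Which other constraints are indecomposable in this sense? By Example \ref{exp:synergy}, Horn constraints and linear systems over $\ZZ_6$ are not.
\item Our results allow learned clauses of length $n^\ve$, but not of arbitrary length. Is there a CNF-representation of $S_n$ of polynomial size such that every inconsistent assignment to the original variables leads to a resolution refutation of polynomial size? We expect not, but our method does not show this.
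\end{enumerate}

\end{document}
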